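\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cR}{{\mathcal R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}\par\nobreak}

\begin{document}
\title{\bf Sharp observation estimates for globally Lipschitz
semilinear heat equations in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $\partial_ty-\Delta y+f(y)=0$ in $\R^n$, where $f\in C^1(\R)$, $f(0)=0$, and the range of $f'$ is a bounded interval with midpoint $\mu$ and length $2\delta$. Let $K$ be the best constant with which the initial difference of two real solutions is controlled by their difference on an equidistributed set at time $T$, given that its squared $L^2/H^{-1}$ ratio is at most $\chi$. For $T\ge1$ and $\chi$ above an absolute constant, we prove that $\log K-\mu T$ is comparable to $(\chi+\delta\sqrt\chi)T+\delta^2T^2$ if $n\ge2$, and to $(\chi+\delta\sqrt\chi)T+\delta T\log(2+\delta T)$ if $n=1$. The lower bound holds for each such $f$. On the way we show that $e^{-ct\log t}$ is the fastest order of $L^2$ decay for the heat equation on the line with a bounded real potential.
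\end{abstract}

\section{Introduction}

Fix $T>0$ and $n\ge1$, and consider real solutions of
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
\partial_ty-\Delta y+f(y)=0&\text{in }\R^n\times(0,T],\\
y(\cdot,0)=y^0&\text{in }\R^n.
\end{array}\right.
\end{equation}
How well can two initial states be told apart by measuring the solutions on a set $\omega$ at the single time $T$? Following the work of Phung and Wang \cite{PW} on convex domains, Zheng and Yu \cite{ZY} proved that
\begin{equation}\label{ZYest}
\|y_1^0-y_2^0\|_2^2\le Ce^{Cq(y_1^0-y_2^0)}\int_\omega|y_1-y_2|^2(x,T)\,dx,
\qquad q(v):=\frac{\|v\|_2^2}{\|v\|_{H^{-1}}^2},
\end{equation}
when $f$ is locally Lipschitz, $|y_i|\le M$, and $\omega$ is equidistributed. Their proof gives a constant that is doubly exponential in $L_M^2T$, where $L_M$ is the Lipschitz constant of $f$ on $[-M,M]$. We determine how far this constant can be improved when $T\ge1$.

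The difference of two solutions satisfies
\begin{equation}\label{lin}
\partial_tu-\Delta u+V(x,t)u=0,\qquad u(\cdot,0)=u_0,
\end{equation}
with a bounded real $V$. For \eqref{lin}, observation from equidistributed sets was quantified in \cite{DWZ}, and the convexity method of Agmon and Nirenberg \cite{AN} excludes decay faster than $e^{-Ct^2}$. This quadratic bound was recently extended to singular potentials \cite{KX1}, and it is also the one used in dimension one in \cite[Lemma 3.3]{Zhu}. Examples of fast decay are usually built by passing from one mode to a faster one. Meshkov \cite{Me} did this with complex potentials, and his example shows that certain observability constants are optimal for systems \cite{DZZ}. Real examples are known for elliptic equations on cylinders (see \cite{KLP} and its references) and for heat equations with a drift \cite{KX2}.

In all these examples the coefficients are chosen freely. In \eqref{eq} the equation is scalar, $f$ is given, and only the initial data are free. We show that this freedom already produces the worst linear behavior, and that on the line the worst behavior is much better than quadratic.

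\textit{Notation:} We write $\|\cdot\|_2$ for the norm of $L^2(\R^n)$, $\|v\|_{H^{\pm1}}=\|(1-\Delta)^{\pm1/2}v\|_2$, and $P=\partial_t-\Delta$. Solutions and potentials are real. Unless otherwise indicated, solutions belong to $C([0,T];L^2(\R^n))$, and $c,C$ are positive absolute constants that may change from line to line. We make two assumptions, of which the first is that of \cite{ZY}.
\begin{itemize}
\item[$(A_1)$] The set $\omega$ is open, and there are $L,r>0$ and disjoint open cubes $I_j$ of side $L$, with dense union in $\R^n$, such that each $I_j\cap\omega$ contains a ball $B_r(x_j)$.
\item[$(A_2)$] $f\in C^1(\R)$, $f(0)=0$, and $f'$ is bounded. We write $\inf f'=\mu-\delta$ and $\sup f'=\mu+\delta$.
\end{itemize}
The best constant in the observation estimate is
\[
K_f(T,\chi):=\sup\frac{\|y_1^0-y_2^0\|_2}{\|y_1(T)-y_2(T)\|_{L^2(\omega)}},
\]
the supremum being over distinct $y_1^0,y_2^0\in L^2\cap L^\infty$ with $q(y_1^0-y_2^0)\le\chi$. Our main result is the following.

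\begin{theorem}\label{thm1}
Assume $(A_1)$ and $(A_2)$, and put
\[
\Phi:=(\chi+\delta\sqrt\chi)\,T+
\begin{cases}\delta T\log(2+\delta T),&n=1,\\ \delta^2T^2,&n\ge2.\end{cases}
\]
There are absolute constants $c,\chi_0>0$ and a constant $C(n,L,r)$ such that
\[
c\,\Phi\le\log K_f(T,\chi)-\mu T\le C(n,L,r)\,\Phi
\qquad\text{for all }T\ge1,\ \chi\ge\chi_0.
\]
\end{theorem}

\begin{remark}
We add three comments.
\begin{itemize}
\item[(a)] Fix $\chi\ge\chi_0$ and let $T\to\infty$. Under $(A_2)$, $K_f$ grows at most exponentially if and only if $f$ is linear. For every other $f$, for example $f(y)=\sin y$, $\log K_f$ has order $T\log T$ if $n=1$ and $T^2$ if $n\ge2$. This is so even for $\omega=\R^n$.
\item[(b)] The upper bound uses only \eqref{lin}. It therefore holds in the setting of \eqref{ZYest}, with $\mu=0$ and $\delta=L_M$.
\item[(c)] The solutions giving the lower bound may have very large sup norms, and we claim no lower bound when both $f$ and $M$ are fixed. However, replacing $y_i$ by $y_i/A$ and $f$ by $f(A\,\cdot)/A$ preserves $\mu$ and $\delta$. So no estimate in terms of $T$, $\chi$ and a bound for $L_M$ has a better order, even if $M\le1$.
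\end{itemize}
\end{remark}

Two further results are behind Theorem \ref{thm1}. The first says that one fixed equation \eqref{eq} imitates every linear equation compatible with the range of $f'$.

\begin{theorem}\label{thm2}
Assume $(A_2)$. Let $u$ solve \eqref{lin} on $[0,T]$, where $u_0\in L^2\cap L^\infty$ and $V$ is measurable with $|V-\mu|\le\delta$. For each $\eta>0$ there are $y_2^0\in C_c^\infty(\R^n)$ and $\varepsilon>0$ such that, with $y_1^0=y_2^0+\varepsilon u_0$, the solutions of \eqref{eq} satisfy
\[
\max_{0\le t\le T}\big\|\varepsilon^{-1}(y_1-y_2)(t)-u(t)\big\|_2<\eta.
\]
\end{theorem}

The second identifies the fastest decay on the line.

\begin{theorem}\label{thm3}
Let $n=1$.

\noindent$(i)$ If $V$ is real, $|V|\le\delta$, $u_0\in H^1(\R)$ and $\|u_0'\|_2^2\le\Lambda\|u_0\|_2^2$, then for every $T>0$ the solution of \eqref{lin} satisfies
\[
\|u(T)\|_2\ge\exp\big(-C\,[1+\Lambda T+\delta T\log(2+\delta T)]\big)\|u_0\|_2.
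\]
$(ii)$ There are a real $V$ on $\R\times(0,\infty)$ with $|V|\le1$ and a nonzero $u_0\in H^1(\R)$ such that $\|u(t)\|_2\le Ce^{-ct\log(2+t)}$ for all $t\ge0$.
\end{theorem}

Section 2 collects facts about \eqref{lin}. Section 3 proves an approximation property of \eqref{eq}, Section 4 an interpolation inequality on the line, and Section 5 constructs the examples. The three theorems are deduced in Section 6. Two auxiliary lemmas are proved in Appendix A.

\section{Preliminary results}

If $|V|\le\delta$, the energy estimate for \eqref{lin} gives $\|u(t)\|_2\le e^{\delta t}\|u_0\|_2$, and $u(t)\in H^1$ for $t>0$.

\begin{lemma}\label{stab}
Let $Pu_j+V_ju_j=g=Pu+Vu$, where $g\in L^2(\R^n\times(0,T))$, the potentials are uniformly bounded, and $u_j(0)\to u(0)$ in $L^2$.

\noindent$(i)$ If $V_j\to V$ locally in measure, then $u_j\to u$ in $C([0,T];L^2)$.

\noindent$(ii)$ If $V_j\to V$ weakly-$*$ in $L^\infty$, then $u_j\to u$ in $L^2(B_R\times(0,T))$ for every $R$.
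\end{lemma}
\begin{proof}
In $(i)$, $(P+V_j)(u_j-u)=(V-V_j)u\to0$ in $L^2$, and the energy estimate applies. In $(ii)$, the $u_j$ are bounded in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, hence precompact in each $L^2(B_R\times(0,T))$. Every limit solves the same problem as $u$.
\end{proof}

\begin{lemma}\label{interp}
Assume $(A_1)$ and $|V|\le\delta$. There are $C>0$ and $\beta\in(0,1)$, depending only on $n,L,r$, such that every solution of \eqref{lin} satisfies
\[
\|u(T)\|_2\le e^{C(1/T+T+\delta T+\delta^{2/3})}\|u_0\|_2^{1-\beta}\|u(T)\|_{L^2(\omega)}^\beta.
\]
\end{lemma}
\begin{proof}
Let $R=\sqrt nL$, and let $Q_j$ be the cube of center $x_j$ and side $8R$. By \cite[Lemma 3.2]{DWZ},
\[
\int_{B_R(x_j)}u(T)^2\le\Big(e^{C(1+1/T+\delta T+\delta^{2/3})}\int_{T/2}^T\int_{Q_j}u^2\Big)^{1-\beta}\Big(\int_{B_r(x_j)}u(T)^2\Big)^\beta.
\]
We have $I_j\subset B_R(x_j)$, and the $Q_j$ have bounded overlap. Sum over $j$, and use H\"older's inequality and the energy estimate.
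\end{proof}

Next is a special case of the backward uniqueness theorem of Escauriaza, Seregin and \v Sver\'ak \cite[Theorem 5.1]{ESS}. (For $n=1$ one may add a dummy variable.)

\begin{lemma}\label{ess}
Let $H$ be an open half-space. Let $p$ be bounded and continuous on $H\times[0,T]$, with $p,\partial_tp,\nabla^2p\in L^2(H\times(0,T))$. If $|\partial_tp+\Delta p|\le M|p|$ for some $M$, and $p(\cdot,0)=0$, then $p=0$.
\end{lemma}

In the last lemma, $(i)$ is the classical convexity estimate, and $(ii)$ refines the argument with the ratio $q$ in \cite{PW,ZY}. See Appendix A for the proof.

\begin{lemma}\label{freq}
Let $u$ solve \eqref{lin} with $|V|\le\delta$ and $u_0\ne0$. Then $u(t)\ne0$ for all $t$. Put $N(t)=\|\nabla u(t)\|_2^2/\|u(t)\|_2^2$.

\noindent$(i)$ If $u(s)\in H^1$, then $\log\big(\|u(s)\|_2/\|u(s+t)\|_2\big)\le(N(s)+\delta)t+\delta^2t^2/4$.

\noindent$(ii)$ Let $q(u_0)\le\chi$ and $\Lambda=2\chi+3\delta\sqrt\chi$. There is $t_1\in[0,T]$ such that $\|u_0\|_2\le\sqrt\chi\,e^{\Lambda T}\|u(t_1)\|_2$, and either $t_1=T$ or $N(t_1)\le\Lambda$.
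\end{lemma}

\section{Approximation by solutions of the system (\ref{eq})}

We show that solutions of \eqref{eq} approximate any test function outside a set of times of small measure. The linear step is a duality argument of Runge type (compare \cite{Jo}). The fixed point in the potential follows the approach to approximate controllability in \cite{FPZ}.

\begin{lemma}\label{runge}
Assume $(A_2)$, and let $Z\in C_c^\infty(\R^n\times(0,T))$. There is $C_Z=C(Z,f,T)$ with the following property. If $R,\tau>0$ and $J\subset(0,T)$ is a finite union of disjoint closed intervals of length at most $\tau$, then some solution of \eqref{eq} with $y^0\in C_c^\infty(\R^n)$ satisfies
\[
\|y-Z\|_{L^2(B_R\times J)}<C_Z\tau.
\]
\end{lemma}
\begin{proof}
Put $E=B_R\times J$, $M=\sup|f'|$, $g=PZ+f(Z)$ and $C_Z=e^{MT}\|g\|_{L^2}+1$. The set $\mathcal V=\{V:|V|\le M\}$ is convex, and it is compact and metrizable in the weak-$*$ topology. For $V\in\mathcal V$ and $z_0\in C_c^\infty(\R^n)$, let $z[V,z_0]$ solve $Pz+Vz=-g$, $z(0)=z_0$.

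\step{Step 1. For each $V\in\mathcal V$ there is $z_0$ with $\|z[V,z_0]\|_{L^2(E)}<C_Z\tau$.}
Given $\varphi\in L^2(E)$, let $p$ solve $-\partial_tp-\Delta p+Vp=\varphi1_E$, $p(T)=0$. Then
\[
\iint_E\varphi\,z[V,z_0]=\int p(0)z_0-\iint gp.
\]
The restrictions of the $z[V,z_0]$ form an affine subspace of $L^2(E)$. By this identity, its distance from $0$ is the supremum of $|\iint gp|$ over those $\varphi$ with $\|\varphi\|_{L^2(E)}\le1$ and $p(0)=0$.

Fix such a $\varphi$. Then $p,\partial_tp,\nabla^2p\in L^2$. By local regularity, $p$ is bounded and continuous on $\{|x|\ge R+1\}\times[0,T]$. Lemma \ref{ess}, applied to all half-spaces in this region, gives $p=0$ for $|x|>R+1$. The set $\{|x|>R+1\}$ satisfies $(A_1)$. On each component of $(0,T)\setminus J$ the equation for $p$ is homogeneous, so Lemma \ref{interp}, with time reversed, shows that $p(t)=0$ there.

In particular $p$ vanishes at the right endpoint of each component $J_i$ of $J$. Hence
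\[
\|p(t)\|_2\le e^{MT}\tau^{1/2}\|\varphi\|_{L^2(B_R\times J_i)}\qquad(t\in J_i).
\]
Squaring, integrating and summing give $\|p\|_{L^2}\le e^{MT}\tau$. So the distance is less than $C_Z\tau$.

\step{Step 2. The nonlinear equation.}
By Lemma \ref{stab}$(ii)$, the datum chosen for $V$ in Step 1 also works on a neighborhood of $V$. Take a finite cover of $\mathcal V$ by such neighborhoods, with data $z_0^i$, and a subordinate continuous partition of unity $(\pi_i)$. Put
\[
z_V=z\Big[V,\sum_i\pi_i(V)z_0^i\Big]=\sum_i\pi_i(V)\,z[V,z_0^i].
\]
Then $\|z_V\|_{L^2(E)}<C_Z\tau$ for all $V$. By Lemma \ref{stab}$(ii)$ and the continuity of $f'$, the map $V\mapsto\int_0^1f'(Z+sz_V)\,ds$ is continuous from $\mathcal V$ to itself. The Schauder--Tychonoff theorem gives a fixed point $V$. For it, $Vz_V=f(Z+z_V)-f(Z)$, so $y=Z+z_V$ is the required solution.
\end{proof}

\section{An interpolation inequality on the line}

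In this section $n=1$. The point of the next theorem is that the loss $e^{C\delta t}$ has an exponent linear in $\delta t$.

\begin{theorem}\label{three}
There is an absolute constant $C_1\ge1$ with the following property. Let $u$ solve \eqref{lin} on $[0,2t]$ with a real $V$, $|V|\le\delta$. If $\lambda t\ge2$ and $\lambda\ge C_1\delta\log(2\lambda t)$, then
\[
e^{\lambda t}\|u(t)\|_2\le C_1\lambda t\,e^{C_1\delta t}\max\big\{\|u_0\|_2,\ e^{2\lambda t}\|u(2t)\|_2\big\}.
\]
\end{theorem}

We construct an oscillating solution with only simple zeros and a controlled amplitude, and compare $u$ with it by counting zeros. On bounded intervals, solutions with a constant number of zeros underlie the Floquet theory of \cite{CLM}. Our exponential ansatz is modeled on the Bers--Vekua similarity principle, which was applied to real elliptic equations in \cite{KSW}.

Let $S\ge3$ and $\Sigma=\R\times[0,S]$, and let $\|\cdot\|$ be the norm of $L^\infty(\Sigma)$. Put
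\[
\cL=\partial_t-\partial_x^2-1,\qquad
\cD=e^{-ix}\cL e^{ix}=\partial_t-\partial_x^2-2i\partial_x.
\]
Fix a real, even, smooth $\psi$, supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$. Let $\Pi$ be the Fourier multiplier in $x$ with symbol $\psi(\xi)$, and let $\check\psi$ be its kernel. With $J=\lceil\log_2S\rceil$, write $\Pi=\sum_{j=0}^J\Pi_j$, where $\Pi_j$ has symbol $\psi(2^j\xi)-\psi(2^{j+1}\xi)$ for $j<J$, and $\Pi_J$ has symbol $\psi(2^J\xi)$. For complex $F\in L^\infty(\Sigma)$ set
\[
[F]:=\max_{0\le j\le J}\|\Pi_jF\|\le2\|\check\psi\|_{L^1}\|F\|.
\]

\begin{lemma}\label{ops}
There are linear operators $A,B$ such that, for complex $F\in L^\infty(\Sigma)$ and real $g\in L^\infty(\Sigma)$, the function $s=AF$ and the real function $\varrho=Bg$ satisfy
\begin{gather*}
\cD s=\Pi F,\qquad \cL\varrho=g-2\re\big(e^{ix}\Pi(e^{-ix}g)\big),\\
\|s\|\le CS[F],\qquad\|s_x\|+\|s_t\|\le C(\log S)[F],\qquad\|s_{xx}\|\le C[F],\\
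[s_x^2]\le C(\log S)[F]^2,\qquad\|\varrho\|+\|\varrho_x\|\le C\|g\|.
\end{gather*}
Each of $s,s_x,s_{xx},\varrho,\varrho_x$ is the convolution of $F$ or $g$, extended by zero, with a kernel in $L^1(\R^2)$.
\end{lemma}

The proof is in Appendix A. It matters that $[s_x^2]$ costs only one logarithm.

\begin{lemma}\label{barrier}
There is an absolute $c_0\in(0,\frac12)$ with the following property. Let $0<\varepsilon\le c_0/\log S$, let $V$ be real with $\|V\|\le\varepsilon$, and let $t_0\in(0,S)$, $\vartheta_*\in\R$. Then $\cL v+Vv=0$ has a real solution, unbounded in $x$, with $v,v_x$ continuous on $\Sigma$, such that
\begin{equation}\label{form}
v-iv_x=e^{w+i\theta}(1+z),\qquad|z|\le\tfrac1{10}.
\end{equation}
Here $w,\theta$ are real Lipschitz functions, $\theta-x$ is bounded, $\theta_x\ge\frac12$, and $w\ge\varepsilon|x|-C\varepsilon S$. At $(0,t_0)$, $v-iv_x$ has argument $\vartheta_*$ and modulus at most $2$.
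\end{lemma}
\begin{proof}
Put $\gamma=\varepsilon\log S$, so that $\varepsilon\le\gamma\le c_0$. Let $M=10\|\check\psi\|_{L^1}+1$ and $m(x)=\varepsilon\sqrt{1+x^2}$.

\step{Step 1. The ansatz.}
Let $\mathcal X$ be the set of triples $(F,g,\vartheta)$, with $F$ complex, $g$ real and $\vartheta\in\R$, such that
\[
\|F\|\le1,\qquad[F]\le M\varepsilon,\qquad\|g\|\le5\varepsilon,\qquad|\vartheta-\vartheta_*|\le1.
\]
It is convex, and weak-$*$ compact and metrizable. For a triple in $\mathcal X$ define $s=AF$, $\varrho=Bg$ and
\[
\sigma=s-s(0,t_0)+m+i\vartheta,\qquad w=\re\sigma,\qquad\theta=x+\im\sigma,\qquad v=e^w(\cos\theta+\varrho).
\]
By Lemma \ref{ops},
\begin{equation}\label{small}
\begin{gathered}
\|s\|\le C\varepsilon S,\qquad\|s_x\|+\|\sigma_x\|+\|\sigma_t\|\le C\gamma,\\
\|s_{xx}\|+\|\sigma_{xx}\|+\|\varrho\|+\|\varrho_x\|\le C\varepsilon.
\end{gathered}
\end{equation}
Since $e^{-w}v_x=-\theta_x\sin\theta+\varrho_x+w_x(\cos\theta+\varrho)$, the identity in \eqref{form} holds with $|z|\le C\gamma$. For small $c_0$ this gives all the stated bounds on $z,w,\theta$. The bound on the modulus follows from $w(0,t_0)=\varepsilon$.

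As $v=\re e^{ix+\sigma}+e^w\varrho$, we have
\[
e^{-w}\cL v=\re\big[e^{i\theta}(\cD\sigma-\sigma_x^2)\big]+\cL\varrho+(w_t-w_{xx}-w_x^2)\varrho-2w_x\varrho_x.
\]
Define $\widetilde F=2e^{-i\theta}g+s_x^2$ and
\begin{align*}
\cR={}&V(\cos\theta+\varrho)+\re\big[e^{i\theta}\big(\cD m+\Pi(s_x^2)-\sigma_x^2\big)\big]
+(w_t-w_{xx}-w_x^2)\varrho-2w_x\varrho_x\\
&+2\re\big[e^{i\theta}\Pi(e^{-i\theta}g)-e^{ix}\Pi(e^{-ix}g)\big].
\end{align*}
If $F=\widetilde F$, the equations in Lemma \ref{ops} give $e^{-w}(\cL v+Vv)=g+\cR$. Also $\theta(0,t_0)=\vartheta$. It therefore suffices to find a fixed point of
\begin{equation}\label{map}
(F,g,\vartheta)\longmapsto\big(\widetilde F,\ -\cR,\ \vartheta_*-\operatorname{Arg}(1+z(0,t_0))\big).
\end{equation}

\step{Step 2. The map \eqref{map} preserves $\mathcal X$.}
For small $c_0$, Lemma \ref{ops} gives
\[
\|\widetilde F\|\le10\varepsilon+C\gamma^2\le1,\qquad
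[\widetilde F]\le(M-1)\varepsilon+C\gamma\varepsilon\le M\varepsilon.
\]
The last bracket in $\cR$ equals
\[
\int\check\psi(x-x')e^{i(x-x')}\big(e^{i\im(\sigma(x,t)-\sigma(x',t))}-1\big)g(x',t)\,dx',
\]
so it is bounded by $C\|\sigma_x\|\|g\|\le C\gamma\varepsilon$. Since $\int\check\psi=1$, we have $\|\Pi(s_x^2)-s_x^2\|\le C\|s_xs_{xx}\|\le C\gamma\varepsilon$. Moreover $\|\sigma_x^2-s_x^2\|\le C\gamma\varepsilon$ and $\|\cD m\|\le3\varepsilon$. By \eqref{small}, each term containing $\varrho$ or $\varrho_x$ is at most $C\gamma\varepsilon$. Thus $\|\cR\|\le4\varepsilon+C\gamma\varepsilon\le5\varepsilon$. Finally, $|\operatorname{Arg}(1+z)|\le1$.

\step{Step 3. Continuity.}
Along a convergent sequence in $\mathcal X$, the functions $s,s_x,s_{xx},\varrho,\varrho_x$ converge boundedly at every point, because their kernels are integrable. So do $e^{\pm i\theta}$ and $z$. The functions $g$ and $w_t$ converge weakly-$*$. They enter $\widetilde F$ and $\cR$ linearly and are never multiplied together, and $\Pi$ is weak-$*$ continuous. Hence \eqref{map} is continuous, and the Schauder--Tychonoff theorem applies.
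\end{proof}

We recall Sturm's theorem in the form proved by Angenent \cite{An}. Let $d$ solve $d_t=d_{xx}+b(x,t)d$, with $b$ real and bounded, on a rectangle, and suppose that $d\ne0$ on its lateral sides. Then the number of zeros of $d(\cdot,t)$ is finite after the initial time, is nonincreasing, and drops strictly across any time at which $d(\cdot,t)$ has a multiple zero. The same holds between two disjoint continuous curves $x=x_\pm(t)$ on which $d\ne0$, because on short time intervals they can be replaced by vertical segments.

\begin{lemma}\label{maxp}
Let $S,\varepsilon,V$ be as in Lemma \ref{barrier}, with $V$ smooth. Let $U$ be a real solution of $\cL U+VU=0$ with $U,U_x$ bounded and continuous on $\Sigma$. Then for $(x_0,t_0)\in\R\times(0,S)$,
\[
|U(x_0,t_0)|\le Ce^{C\varepsilon S}\sup_{x\in\R,\ t\in\{0,S\}}e^{-\varepsilon|x-x_0|}\,|U-iU_x|(x,t).
\]
\end{lemma}
\begin{proof}
We may assume $x_0=0$ and $U(0,t_0)\ne0$. Take $v$ from Lemma \ref{barrier}, with $\vartheta_*$ an argument of $(U-iU_x)(0,t_0)$. Multiply $U$ by a positive constant so that $d=v-U$ satisfies $d=d_x=0$ at $(0,t_0)$. Then $|U(0,t_0)|\le2$. By the lower bound on $w$, it suffices to show that $|U-iU_x|>e^w/10$ at some point with $t\in\{0,S\}$.

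Suppose not. Define continuous curves $x_j(t)$, $j\in\mathbb Z$, by $\theta(x_j(t),t)=j\pi$. Since $U$ is bounded and $w\to\infty$ as $|x|\to\infty$, \eqref{form} shows that $d\ne0$ on the curves $x_{\pm l}$ for some large $l$. By our supposition, \eqref{form} and continuity,
\[
\big|e^{-w}(d-id_x)-e^{i\theta}\big|\le\tfrac14\qquad\text{on }[x_{-l}(t),x_l(t)]
\]
for all $t$ near $0$ or $S$. For such $t$, the sign of $d$ at $x_j(t)$ is $(-1)^j$. At a zero of $d$ between $x_j(t)$ and $x_{j+1}(t)$ we have $|\cos\theta|\le\frac14$. Hence $|\sin\theta|>\frac14$, and $d_x$ has the sign $(-1)^{j+1}$. So there is exactly one such zero.

Thus $d(\cdot,t)$ has exactly $2l$ zeros in $[x_{-l}(t),x_l(t)]$, both for $t$ near $0$ and for $t$ near $S$. By Sturm's theorem this is incompatible with the multiple zero at $(0,t_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Extend $V$ by zero to all times. By mollification and Lemma \ref{stab}$(i)$, we may assume that $V$ is smooth. Put
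\[
S=2\lambda t\ge4,\qquad\varepsilon=\max\{\delta/\lambda,\ c_0/S\},\qquad U(x,\tau)=e^\tau u(x/\sqrt\lambda,\tau/\lambda).
\]
If $C_1\ge1/c_0$, then $\varepsilon\log S\le c_0$. Moreover $\cL U+\widetilde VU=0$ with $|\widetilde V|\le\varepsilon$. The comparison $|U(\tau+\tau')|\le e^{2\tau'}e^{\tau'\Delta}|U(\tau)|$ and the interior gradient estimate give
\[
|U-iU_x|(x,\tau+1)\le C\int e^{-|x-x'|}|U(x',\tau)|\,dx'\qquad(\tau\ge0).
\]
So Lemma \ref{maxp} applies on $\R\times[1,S+1]$. Since $\varepsilon\le1$, it yields
\[
|U(x_0,S/2)|\le Ce^{C\varepsilon S}\int e^{-\varepsilon|x_0-x'|}\big(|U(x',0)|+|U(x',S)|\big)\,dx'.
\]
By Young's inequality, $\|U(S/2)\|_2\le C\varepsilon^{-1}e^{C\varepsilon S}(\|U(0)\|_2+\|U(S)\|_2)$. It remains to note that $\varepsilon^{-1}\le S/c_0$ and $\varepsilon S\le2\delta t+c_0$.
\end{proof}

\section{Rapidly decaying solutions}

A smooth real $u$ with $|Pu|\le\delta|u|$ solves the equation in \eqref{lin} with $|V|\le\delta$: take $V=-Pu/u$ where $u\ne0$, and $V=0$ elsewhere. The difficulty for real $u$ is that $Pu$ must vanish on the nodal set. A quadratic correction achieves this.

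\begin{lemma}\label{corr}
Let $v,w,h$ be smooth real functions, let $k\ge1$ be a function, and put $E=e^{-w}P(e^wv)$. Suppose that for some constant $M$,
\begin{gather*}
|v|+k^{-1}(|\nabla v|+|\nabla w|)+k^{-2}(|Pv|+|Pw|)\le M,\qquad k^2|h|+k|\nabla h|+|Ph|\le M,\\
|hv|\le\tfrac12,\qquad\big|E-2h|\nabla v|^2\big|\le M|v|.
\end{gather*}
Then $u=e^wv(1+hv)$ satisfies $|Pu|\le C(M)|u|$.
\end{lemma}
\begin{proof}
We compute
\begin{align*}
e^{-w}Pu={}&\big(E-2h|\nabla v|^2\big)+v^2Ph+2hvPv-4v\nabla h\cdot\nabla v\\
&-2\nabla w\cdot\nabla(hv^2)+(Pw-|\nabla w|^2)hv^2.
\end{align*}
Each term is bounded by $C(M)|v|$, and $e^w|v|\le2|u|$.
\end{proof}

To control $q(u_0)$ we need data with a nonzero mean. We obtain them from the identity
\begin{equation}\label{prod}
P(uG)=G\,Pu+u\,PG-2\nabla u\cdot\nabla G,
\end{equation}
with a positive factor $G$ whose gradient vanishes where $u$ does. For example, \eqref{prod} shows that for $0<\gamma\le\frac12$,
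\begin{equation}\label{Ugamma}
U_\gamma:=e^{-t}\cos x_1\,(1+\gamma\cos^3x_1)\quad\text{satisfies}\quad|PU_\gamma|\le C_2\gamma|U_\gamma|,
\end{equation}
with an absolute constant $C_2$.

\begin{lemma}\label{ex1}
Fix $\zeta\in C_c^\infty(\R)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-2,2]$. For every $W\ge1$ there is a smooth real $u\in C([0,\infty);L^2(\R))$, with $u(0)\in H^1(\R)$, such that
\[
|Pu|\le C_3|u|,\qquad\|u(t)\|_2\le C\sqrt W\Big(2+\frac tW\Big)^{-t},\qquad\Big|\int u(x,0)\zeta(x/W)\,dx\Big|\ge cW.
\]
The constants do not depend on $W$.
\end{lemma}
\begin{proof}
The solution will be close to $e^{-k^2(t+1)}\cos kx$, for a slowly increasing function $k$.

\step{Step 1. The phase.}
Let $\tau_0\ge e^8$. The constants in this step do not depend on $\tau_0$. Put $\xi=x/W$, $\tau=\tau_0+t/W$ and
\[
R=(\xi^2+\tau^2)^{1/2},\qquad\ell=\log R,\qquad\rho=(\tau^2+\xi^2/\ell)^{1/2},\qquad k=(\log\rho)^{1/2}.
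\]
Then $R/\sqrt\ell\le\rho\le R$, so $\ell/2\le k^2\le\ell$ and $|\xi|\le2k\rho$. From
\[
\partial_\xi\rho^2=\frac{2\xi}\ell-\frac{\xi^3}{\ell^2R^2},\qquad
\partial_\tau\rho^2=2\tau-\frac{\xi^2\tau}{\ell^2R^2},\qquad
\partial k=\frac{\partial\rho^2}{4k\rho^2},
\]
we obtain $|k_\xi|\le(k^2\rho)^{-1}$ and $|k_\tau|\le(k\rho)^{-1}$. By the chain rule, each derivative of $k$ in $(\xi,\tau)$ of order $j$, $1\le j\le4$, is $O(R^{-j}\ell^C)$.

Define $\phi=w+i\theta:=-k^2(t+1)+ikx$. Then
\[
\phi_x=ik+(ix-2k(t+1))k_x,\qquad\phi_t=-k^2+(ix-2k(t+1))k_t.
\]
Since $t+1\le W\tau\le W\rho$, we have $|ix-2k(t+1)|\le4Wk\rho$. Hence
\[
|\phi_x-ik|\le4/k,\qquad|\phi_t+k^2|\le4,\qquad k/2\le\theta_x\le2k.
\]
Each derivative of $\phi$ in $(x,t)$ of order $j$, $2\le j\le4$, is $O((WR)^{1-j}\ell^C)=O(1/k)$. It follows that $Q:=\phi_t-\phi_x^2-\phi_{xx}$ is bounded, together with its derivatives up to order two.

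\step{Step 2. The correction.}
Take $v=\cos\theta$ and $h=-\im Q\,\sin\theta/(2\theta_x^2)$. In Lemma \ref{corr} we have $E=\re(e^{i\theta}Q)$, and so
\[
E-2hv_x^2=\re Q\,\cos\theta-\im Q\,\sin\theta\cos^2\theta.
\]
The derivative bounds required there follow from Step 1. Fix $\tau_0$ so large that $|h|\le Ck^{-2}\le\frac12$. Then $u^0=e^wv(1+hv)$ satisfies $|Pu^0|\le C|u^0|$.

We have $e^w=\rho^{-1-t}\le\sqrt\ell\,R^{-1}\tau^{-t}$ and $\int\ell R^{-2}\,d\xi\le C$. This gives the bound on $\|u^0(t)\|_2$, and continuity in $L^2$ follows by dominated convergence. Also $|u^0_x|\le Cke^w$, so $u^0(0)\in H^1$.

\step{Step 3. The mean.}
Let $\eta$ be smooth, with $0\le\eta\le1$, $\eta(0)=1$ and $\eta(t)=0$ for $t\ge1$. Put $G=1+\frac12\eta(t)\zeta(\xi)v^3$ and $u^1=u^0G$. On the support of $\eta\zeta$, the functions $k$ and $w$ are bounded uniformly in $W$. There $|u^0|\ge c|v|$, $|u^0_x|+|PG|\le C$ and $|G_x|\le Cv^2$. By \eqref{prod}, $u^1$ has all the properties proved for $u^0$. Finally,
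\[
\int(u^1-u^0)(x,0)\,\zeta(x/W)\,dx\ge c\int_{-2W}^{2W}\cos^4\theta(x,0)\,dx\ge cW,
\]
because $1\le\theta_x\le C$ on this interval. So one of $u^0,u^1$ satisfies the last requirement.
\end{proof}

In the plane we alternate between waves in the two coordinate directions, as in the constructions reviewed in \cite[Section 2]{KLP}. The nodal lines reconnect at saddle points, and near these we arrange to solve the free heat equation exactly.

\begin{lemma}\label{ex2}
There are $k_0,C_4>0$ and a smooth real $U$ on $\R^2\times[0,\infty)$, with $\nabla U$ bounded on bounded time intervals, such that
\[
|PU|\le C_4|U|,\qquad|U(x,t)|\le Ce^{-t^2/2},\qquad U(x,0)=\cos k_0x_1+\tfrac12\cos^4k_0x_1.
\]
\end{lemma}
\begin{proof}
Fix smooth $\alpha_1,\alpha_2\ge0$ on $[0,1]$ that coincide only at $t=\frac12$ and satisfy
\[
(\alpha_1,\alpha_2)=\begin{cases}(1,0)&\text{near }t=0,\\(e^{1-2t},e^{1/2-t})&\text{near }t=\frac12,\\(0,e^{1-t})&\text{near }t=1.\end{cases}
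\]
Fix a smooth $\eta(t)$, equal to $0$ near $0$ and to $1$ near $\frac12$, and a smooth $\pi$-periodic $\varphi$ with $\varphi(X)=X$ for $|X|\le1$.

\step{Step 1. One transition.}
For a large constant $k$ put $X=kx_1$, $Y=\sqrt{k^2+1}\,x_2$, $\varepsilon=\sqrt{1+2k^{-2}}-1\le k^{-2}$, $w=-k^2t$ and
\[
v=\alpha_1(t)\cos\big(X+\varepsilon\eta(t)\varphi(X)\big)+\alpha_2(t)\cos Y.
\]
Then $E=e^{-w}P(e^wv)=v_t-k^2(v_{XX}+v_{YY}+v)-v_{YY}$. The expression in parentheses is $O(\varepsilon)$, with its derivatives. So $E$ and its derivatives in $(X,Y,t)$ are bounded uniformly in $k$.

Clearly $E=0$ for $t$ near $0$ or $1$. If $t$ is near $\frac12$ and $|X-j\pi|\le1$ for some $j\in\mathbb Z$, then
\[
e^wv=\pm e^{1-(k^2+2)t}\cos\big(\sqrt{k^2+2}\,(x_1-j\pi/k)\big)+e^{1/2-(k^2+1)t}\cos Y,
\]
and again $E=0$. Thus $E$ vanishes on a fixed neighborhood of $\mathcal Z=\{t=\frac12,\ X,Y\in\pi\mathbb Z\}$.

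When $\varepsilon$ is replaced by $0$, the equations $v=v_X=v_Y=0$ force $\alpha_1=\alpha_2$, and hence hold only on $\mathcal Z$. By periodicity and compactness, $|\nabla v|^2+k^2v^2\ge ck^2$ on the support of $E$ for all large $k$. Put
\[
h=\frac E{2(|\nabla v|^2+k^2v^2)}
\]
there, and $h=0$ elsewhere. Then $k^2h$ is smooth and uniformly bounded, with its derivatives in $(X,Y,t)$, and $E-2h|\nabla v|^2=2hk^2v^2$. By Lemma \ref{corr} there is $k_0\ge1$ such that $u_k=e^wv(1+hv)$ satisfies $|Pu_k|\le C|u_k|$ and $|u_k|\le Ce^{-k^2t}$ for all $k\ge k_0$. Moreover
\[
u_k=e^{-k^2t}\cos X\ \text{ near }t=0,\qquad u_k=e^{-k^2}e^{-(k^2+1)(t-1)}\cos Y\ \text{ near }t=1.
\]

\step{Step 2. Iteration.}
Let $k_j^2=k_0^2+j$. For $j\le t\le j+1$ define $U=\exp(-\sum_{i<j}k_i^2)\,u_{k_j}(x,t-j)$, with $x_1$ and $x_2$ interchanged when $j$ is odd. The pieces join smoothly. Since $k_j^2\ge j+1$, we get $|U|\le Ce^{-t^2/2}$.

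On some interval $[0,t_*)$ we have $U=e^{-k_0^2t}\cos k_0x_1$. Multiply $U$ by $1+\frac12\eta_1(t)\cos^3k_0x_1$, where $\eta_1$ is smooth and supported in $[0,t_*)$, with $0\le\eta_1\le1$ and $\eta_1(0)=1$. By \eqref{prod}, the product has the required properties.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{thm2}}
Let $\mathcal P$ be the closure, under local convergence in measure, of the set of functions $f'(y)$, where $y$ solves \eqref{eq} with $y^0\in C_c^\infty$. Apply Lemma \ref{runge} with $R\to\infty$, $\tau\to0$ and $|J|\to T$. This shows that $f'(Z)\in\mathcal P$ for every $Z\in C_c^\infty(\R^n\times(0,T))$, and hence for every measurable real $Z$. In particular $\mathcal P$ contains every measurable function with finitely many values, all in the range of $f'$. This range is dense in $[\mu-\delta,\mu+\delta]$, so $V\in\mathcal P$.

By Lemma \ref{stab}$(i)$, we can choose $y_2^0\in C_c^\infty$ so that the solution $\tilde u$ of \eqref{lin} with potential $f'(y_2)$ is within $\eta/2$ of $u$ in $C([0,T];L^2)$. The function $u_\varepsilon=(y_1-y_2)/\varepsilon$ solves \eqref{lin} with potential $\int_0^1f'(y_2+s\varepsilon u_\varepsilon)\,ds$. It is bounded in $L^2$ uniformly in $\varepsilon$, so this potential tends to $f'(y_2)$ locally in measure as $\varepsilon\to0$. By Lemma \ref{stab}$(i)$ again, $u_\varepsilon\to\tilde u$.\qed

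\subsection{Proof of Theorem \ref{thm3}}
For $(ii)$, take $u(x/\sqrt{C_3},t/C_3)$, with $u$ from Lemma \ref{ex1} and $W=1$.

For $(i)$, we may assume $u_0\ne0$ and $\delta>0$. Put
\[
\Lambda_1=\Lambda+\delta+\frac2T,\qquad\nu(t)=\frac1t\log\frac{\|u_0\|_2}{\|u(t)\|_2},\qquad\nu_*=\Lambda_1+3C_1\delta\log(\Lambda_1T).
\]
Lemma \ref{freq}$(i)$ gives $\nu(t)\le\Lambda_1+\Lambda_1^2t/4$. Let $2/\Lambda_1\le t\le T/2$ and $\lambda=\nu(2t)$. Then
\[
2\lambda t\le2\Lambda_1t+(\Lambda_1t)^2\le(\Lambda_1t)^3.
\]
So if $\lambda\ge\nu_*$, both hypotheses of Theorem \ref{three} hold. As $e^{2\lambda t}\|u(2t)\|_2=\|u_0\|_2$, that theorem gives $(\lambda-\nu(t))t\le\log(C_1\lambda t)+C_1\delta t$. In every case, therefore,
\[
\nu(2t)\le\max\{\nu_*,\nu(t)\}+C_1\delta+Ct^{-1}\log(\Lambda_1t).
\]
Choose the integer $l\ge0$ with $t_0=2^{-l}T\in[2/\Lambda_1,4/\Lambda_1)$. Then $\nu(t_0)\le2\Lambda_1$ and $l\le\log_2(\Lambda_1T)$. Apply the last inequality at $t=2^jt_0$ for $0\le j<l$. Its final terms sum to at most $C\Lambda_1$, so
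\[
\nu(T)\le C\big(\Lambda_1+\delta\log(\Lambda_1T)\big).
\]
Finally, $\delta\log(\Lambda_1T)=\delta\log(\Lambda_1/\delta)+\delta\log(\delta T)\le\Lambda_1+\delta\log(2+\delta T)$.\qed

\subsection{Proof of Theorem \ref{thm1}}
Let $K$ be the supremum of $\|u_0\|_2/\|u(T)\|_{L^2(\omega)}$ over all solutions of \eqref{lin} with $|V|\le\delta$, $0\ne u_0\in L^2\cap L^\infty$ and $q(u_0)\le\chi$. For every pair in the definition of $K_f$, the function $e^{\mu t}(y_1-y_2)$ is such a solution. Hence $K_f\le e^{\mu T}K$, and Theorem \ref{thm2} gives the reverse inequality. Thus
\[
K_f(T,\chi)=e^{\mu T}K,
\]
and we must show that $\log K$ is comparable to $\Phi$.

\step{Step 1. The upper bound.}
Take $t_1$ from Lemma \ref{freq}$(ii)$. If $t_1<T$, apply on $[t_1,T]$ either Lemma \ref{freq}$(i)$, when $n\ge2$, or Theorem \ref{thm3}$(i)$, when $n=1$. Since $T,\chi\ge1$, we obtain $\|u_0\|_2\le e^{C\Phi}\|u(T)\|_2$. We also have $1/T+T+\delta T+\delta^{2/3}\le C\Phi$. So Lemma \ref{interp} gives
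\[
\|u_0\|_2^\beta\le e^{C(n,L,r)\Phi}\|u(T)\|_{L^2(\omega)}^\beta.
\]

\step{Step 2. Localization of bounded solutions.}
Let $U$ be smooth and real on $\R^n\times[0,T]$, with $U,\nabla U$ bounded and $|PU|\le\delta|U|$. Suppose that $U(x,0)=\cos kx_1+\gamma\cos^4kx_1$, where $k>0$ and $3/\sqrt\chi\le\gamma\le\frac12$. We claim that
\begin{equation}\label{loc}
K\ge\big(2\sup|U(\cdot,T)|\big)^{-1}.
\end{equation}
Take a real $\varphi\in C_c^\infty(\R^n)$ with $\|\varphi\|_2=1$, and put $\varphi_R=R^{-n/2}\varphi(\cdot/R)$. Let $u$ solve \eqref{lin} with the potential of $U$ and $u_0=\varphi_RU(0)$. As $R\to\infty$, $(P+V)(u-\varphi_RU)=O(1/R)$ in $L^2$, so $\limsup\|u(T)\|_2\le\sup|U(\cdot,T)|$. Averaging over periods gives
\[
\|u_0\|_2^2\to\tfrac12+\tfrac{35}{128}\gamma^2\in[\tfrac12,1],\qquad\int u_0\varphi_R\to\tfrac38\gamma.
\]
Since $\|\varphi_R\|_{H^1}\to1$, we get $\limsup q(u_0)\le64/(9\gamma^2)<\chi$. This proves \eqref{loc}.

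\step{Step 3. The lower bound.}
Let $\chi\ge36$. Take $V=0$ and a smooth, real, even $\widehat{u_0}\ne0$ supported in $\{\chi/2\le|\xi|^2\le\chi-1\}$. This gives
\begin{equation}\label{low1}
\log K\ge\chi T/2\ge1,
\end{equation}
which settles the case $\delta=0$. Now let $\delta>0$. The substitution $(x,t)\mapsto(\sqrt\kappa\,x,\kappa t)$ multiplies the bound on the potential by $\kappa$. Apply it to \eqref{Ugamma}, with $\gamma=3/\sqrt\chi$ and $\kappa=\delta/(C_2\gamma)$. By \eqref{loc},
\begin{equation}\label{low2}
\log K\ge c\,\delta\sqrt\chi\,T-C.
\end{equation}
If $n\ge2$, apply it with $\kappa=\delta/C_4$ to the function of Lemma \ref{ex2}, taken independent of $x_3,\dots,x_n$. By \eqref{loc},
\begin{equation}\label{low3}
\log K\ge c\,\delta^2T^2-C.
\end{equation}

If $n=1$, apply it to the function of Lemma \ref{ex1}, with $\kappa=\delta/C_3$ and $W=\max\{1,\sqrt\kappa\}$. Call the result $\tilde u$, and put $D=W/\sqrt\kappa\ge1$. Then $\tilde u(0)\in H^1\subset L^\infty$, and
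\[
\|\tilde u(t)\|_2\le C\sqrt D\Big(2+\frac{\kappa t}W\Big)^{-\kappa t},\qquad
\Big|\int\tilde u(x,0)\zeta(x/D)\,dx\Big|\ge cD.
\]
As $\|\zeta(\cdot/D)\|_{H^1}\le C\sqrt D$, we have $\|\tilde u(0)\|_2\ge\|\tilde u(0)\|_{H^{-1}}\ge c\sqrt D$. So $q(\tilde u(0))\le\chi_0$ for an absolute constant $\chi_0\ge36$. Since $T\ge1$, we have $\kappa T/W\ge\min\{\kappa T,\sqrt{\kappa T}\}$, and hence $(2+\kappa T/W)^2\ge2+\kappa T$. Therefore, for $\chi\ge\chi_0$,
\begin{equation}\label{low4}
\log K\ge c\,\delta T\log(2+\delta T)-C.
\end{equation}
Averaging \eqref{low1}, \eqref{low2} and one of \eqref{low3}, \eqref{low4} gives $\log K\ge c\Phi-C$. The additive constant can be dropped, at the price of a smaller $c$, because $\log K\ge1$.\qed

\section{Appendix A}

\subsection{Proof of Lemma \ref{freq}}
While $u\ne0$, put $v=u/\|u\|_2$. Since $\Delta v+Nv$ is orthogonal to $v$,
\[
\big|(\log\|u\|_2)'+N\big|\le\delta,\qquad
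N'=-2\|\Delta v+Nv\|_2^2+2\langle\Delta v+Nv,Vv\rangle\le\delta^2/2.
\]
Integration gives $(i)$. Used with a small $s>0$, it also shows that $u$ never vanishes.

For $(ii)$, write $q=q(u(t))$. We have
\[
\tfrac12\tfrac d{dt}\|u\|_{H^{-1}}^2=-\|u\|_2^2+\|u\|_{H^{-1}}^2-\langle Vu,(1-\Delta)^{-1}u\rangle
\ge-\|u\|_2^2-\delta\|u\|_2\|u\|_{H^{-1}}.
\]
Therefore
\[
(\log\|u\|_{H^{-1}})'\ge-q-\delta\sqrt q,\qquad\tfrac12(\log q)'\le-N+\delta+q+\delta\sqrt q.
\]
Let $t_1=\inf\{t\in(0,T]:N(t)\le\Lambda\}$, or $t_1=T$ if this set is empty. If it is not empty, then $N(t_1)\le\Lambda$ by lower semicontinuity. On $(0,t_1)$ we have $N>\Lambda$. Since $\chi\ge1$, it follows that $q'<0$ there as long as $q\le2\chi$. Hence $q\le\chi$ on $[0,t_1]$, and
\[
\|u(t_1)\|_2\ge\|u(t_1)\|_{H^{-1}}\ge e^{-\Lambda T}\|u_0\|_{H^{-1}}\ge e^{-\Lambda T}\chi^{-1/2}\|u_0\|_2.
\]
This proves $(ii)$.\qed

\subsection{Proof of Lemma \ref{ops}}
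For real functions $a(\xi)$ and $p(\xi)$, with $p\ne0$ on the support of $a$, let $E[a,p]$ be the kernel whose Fourier transform in $x$ is
\begin{equation}\label{ker}
a(\xi)e^{-tp(\xi)}\big(1_{\{t>0,\ p(\xi)>0\}}-1_{\{t<0,\ p(\xi)<0\}}\big).
\end{equation}
Applying $\partial_t+p(\xi)$ to \eqref{ker} gives $a(\xi)$ times the Dirac mass at $t=0$.

\step{Step 1. The operator $A$.}
The operator $\cD$ corresponds to $p=\xi^2+2\xi$. The spectrum of $\Pi_jF$ lies in
\[
\Gamma_j=\{2^{-j-3}\le|\xi|\le2^{-j-1}\}\quad(j<J),\qquad\Gamma_J=\{|\xi|\le2^{-J-1}\}.
\]
Fix $a\in C_c^\infty(\{\frac1{16}<|\xi|<1\})$ equal to $1$ on $\Gamma_0$. For $j<J$ let $E_j=E[a(2^j\cdot),p]$. In the variable $\xi'=2^j\xi$ we have $tp=2^{-j}t\,(2\xi'+2^{-j}\xi'^2)$, and the last factor has modulus at least $\frac1{16}$ on the support of $a$. So the symbol \eqref{ker} and its first two $\xi'$-derivatives are $O(e^{-c2^{-j}|t|})$. This gives $\|E_j(\cdot,t)\|_{L^1}\le Ce^{-c2^{-j}|t|}$.

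Let $E_J$ have the symbol $\psi(2^{J-1}\xi)e^{-tp(\xi)}1_{\{0<t<S\}}$. Since $S\le2^J$, the same scaling gives $\|E_J(\cdot,t)\|_{L^1}\le C$. Thus $\|E_j\|_{L^1(\R^2)}\le C2^j$ for all $j\le J$.

Put $s_j=E_j*\Pi_jF$ and $AF=\sum_js_j$. Then $\cD s_j=\Pi_jF$ for $0<t<S$, and $s_j$ has spectrum in $\Gamma_j$. By Bernstein's inequality, the $x$-derivatives of $E_j$ are integrable, and
\[
\|\partial_x^ls_j\|\le C2^{j(1-l)}[F]\qquad(l=0,1,2).
\]
Summation gives the bounds on $s$, $s_x$ and $s_{xx}$. The bound on $s_t=\Pi F+s_{xx}+2is_x$ follows, because $\|\Pi F\|\le(J+1)[F]$.

\step{Step 2. The quadratic estimate.}
Write $s_x^2=\sum_{k,l}\partial_xs_k\,\partial_xs_l$. Each term is bounded by $C[F]^2$. If $l\ge k+3$, its spectrum lies in $\{2^{-k-4}\le|\xi|\le2^{-k}\}$, so $\Pi_j$ annihilates it unless $|j-k|\le3$. For fixed $j$, a pair $(k,l)$ therefore contributes to $\Pi_j(s_x^2)$ only if $|k-l|\le2$ or $|j-\min(k,l)|\le3$. There are at most $C(J+1)\le C\log S$ such pairs.

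\step{Step 3. The operator $B$.}
Let $Bg=E*g$, where $E=E[1-\psi(\xi-1)-\psi(\xi+1),\ \xi^2-1]$. The symbol is real and even, so $E$ is real. For real $g$, the multiplier $\psi(\xi-1)+\psi(\xi+1)$ maps $g$ to $2\re(e^{ix}\Pi(e^{-ix}g))$. This gives the equation for $Bg$.

On the support of the symbol, $|\xi^2-1|\ge\frac7{16}$. For $t<0$ and for $t\ge1$, the symbol is therefore a Schwartz function with seminorms $O(e^{-c|t|})$. For $0<t<1$ it equals $e^te^{-t\xi^2}(1-a_0(\xi))$ with a fixed $a_0\in C_c^\infty$. Hence
\[
\|E(\cdot,t)\|_{L^1}+\|\partial_xE(\cdot,t)\|_{L^1}\le C(1+|t|^{-1/2})e^{-c|t|},
\]
which is integrable in $t$.\qed

\end{document}
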